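\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Thm}{Theorem}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newtheorem{Asump}{Assumption}

\newcommand{\w}{\omega}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Convergence Proof for Sample-based and Feature-based Federated Learning via Mini-batch SSCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) via mini-batch stochastic successive convex approximation (SSCA) was proposed by Cui, Li, and Ye. Their main theorem states that, almost surely, all limit points of a bounded run are stationary. Its statement omits the square summability of the averaging stepsizes, which its proof requires, and we show that it is false as printed. We give a short, self-contained proof of the theorem with this hypothesis restored, and in fact under a weaker one. First, we subtract the averaged sampling noise, which makes the rest of the argument deterministic. Next, we telescope one descent inequality. Finally, we observe that the squared gradient norm has bounded variation. No tracking lemma, martingale convergence theorem, or argument by contradiction is needed. We also prove a corrected form of the companion theorem on Karush-Kuhn-Tucker (KKT) points of constrained problems.
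\end{abstract}

\begin{IEEEkeywords}
Federated learning, stochastic successive convex approximation, almost sure convergence, stepsize conditions.
\end{IEEEkeywords}

\section{Introduction}

In federated learning (FL), a server trains a model on data that remain with its clients~\cite{McMahan}. The clients may hold different samples (sample-based FL) or different features of the same samples (feature-based FL). Cui, Li, and Ye~\cite{CLY} treat both settings by mini-batch stochastic successive convex approximation (SSCA). The server averages convex approximations of the loss with stepsizes $\rho_t$ and moves toward the minimizer of the average with stepsizes $\gamma_t$. Their main convergence result, stated once for each setting~\cite[Theorems 1 and 3]{CLY}, is that all limit points are almost surely stationary. A companion result concerns Karush-Kuhn-Tucker (KKT) points under nonconvex constraints~\cite[Theorems 2 and 4]{CLY}.

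The analysis in~\cite{CLY} builds on earlier work on SSCA~\cite{Yang,Liu,Ye}. It imports a gradient tracking lemma~\cite[Lemma 1]{Rus}, proves a stability estimate for the minimizers and a descent inequality, and then runs two arguments by contradiction. The second of these uses the convergence of the objective values without proving it. Moreover, the tracking lemma requires $\sum_t\rho_t^2<\infty$. This condition is stated in~\cite{Yang,Liu,Ye} but is missing from the stepsize rules of~\cite{CLY}.

For related methods that average gradients rather than whole approximations, Lyapunov functions give complexity bounds in expectation~\cite{GRW,IAR}. Almost sure convergence of the whole sequence of gradients usually takes two further tools. One is a supermartingale convergence theorem. The other is an analysis of the excursions of the gradient norm between two levels, carried out directly~\cite{BT} or packaged in a general theorem~\cite{LM}.

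This raises two questions: whether the theorem holds under its printed stepsize rules, and how much of this machinery a proof needs. Our contributions are as follows.

\begin{itemize}
\item We prove the main theorem in three elementary steps (Theorem~\ref{thm:main} and Appendix A). The proof covers both FL settings and the general losses and approximations of~\cite{CLY}. It replaces the omitted condition $\sum_t\rho_t^2<\infty$ by a weaker one.
\item We show that some additional condition is unavoidable: the printed statement fails for a quadratic loss in one variable (Theorem~\ref{thm:false}).
\item Both parts of the companion result also fail as printed. We prove them under additional hypotheses (Theorem~\ref{thm:con}).
\end{itemize}

Several ingredients come from earlier work. The closest is~\cite{IAR}, whose Lyapunov function is the expected objective plus the expected squared tracking error. Splitting a tracking error into noise and drift is standard; see, e.g.,~\cite{CM}. Showing that the squared gradient norm converges and then identifying its limit is done in~\cite[Section 4.3]{BCN} for stochastic gradient descent, in expectation and under extra smoothness. Our simplification is to put only the drift into the Lyapunov function. The descent inequality then holds on each sample path, and the series that it bounds also dominates the total variation of the squared gradient norm.

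\section{System Setting}

There are $N$ samples $\mathbf x_1,\dots,\mathbf x_N$, and the loss of a model $\w\in\mathbb R^d$ is
\begin{equation}
F(\w)\triangleq\frac1N\sum_{n=1}^N f(\w;\mathbf x_n).\label{eq:F}
\end{equation}
Norms are Euclidean, and gradients are taken in the first argument.

In sample-based FL, client $i$ holds $N_i$ of the samples. At iteration $t$ it draws $B$ of them, and each drawn sample $n$ receives the weight $\pi_{t,n}=N_i/(BN)$. In feature-based FL, the server draws $B$ of the $N$ samples, and each receives the weight $\pi_{t,n}=1/B$. Samples not drawn have weight zero. Draws are uniform and independent of the history $\mathcal H_{t-1}$ of the earlier iterations. In both settings,
\begin{equation}
\pi_{t,n}\ge0,\qquad \sum_n\pi_{t,n}=1,\qquad \E[\pi_{t,n}\mid\mathcal H_{t-1}]=\frac1N.\label{eq:pi}
\end{equation}
We use nothing else about the two settings, so we treat them together.

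\begin{Asump}[Loss Function]\label{as:f}
For each $\mathbf x$, the function $f(\cdot;\mathbf x)$ has a gradient that is Lipschitz on compact sets.
\end{Asump}

\section{Federated Learning for Unconstrained Optimization}

\begin{Prob}[Unconstrained Problem]\label{pr:uncon}
Minimize $F(\w)$ over $\w\in\mathbb R^d$.
\end{Prob}

\subsection{Algorithm Description}

Starting from any $\w_1$ and from the zero function, Algorithms 1 and 3 of~\cite{CLY} compute, for $t=1,2,\dots$,
\begin{align}
\bar F_t(\w)&=(1-\rho_t)\bar F_{t-1}(\w)+\rho_t\sum_n\pi_{t,n}\bar f(\w;\w_t,\mathbf x_n),\label{eq:Fbar}\\
\bar\w_t&=\mathop{\arg\min}_{\w}\bar F_t(\w),\label{eq:wbar}\\
\w_{t+1}&=\w_t+\gamma_t\Delta_t,\qquad \Delta_t\triangleq\bar\w_t-\w_t.\label{eq:update}
\end{align}
Here $\bar f(\cdot;\w',\mathbf x)$ approximates $f(\cdot;\mathbf x)$ around $\w'$.

\begin{Asump}[Convex Approximation]\label{as:fbar}
For each $\mathbf x$:
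1) $\nabla\bar f(\w;\w,\mathbf x)=\nabla f(\w;\mathbf x)$ for all $\w$;
2) each $\bar f(\cdot;\w',\mathbf x)$ is strongly convex;
3) $\bar f(\cdot;\cdot,\mathbf x)$ is Lipschitz on compact sets;
4) the functions $\bar f(\cdot;\w',\mathbf x)$ and their derivatives of orders one and two are uniformly bounded on compact sets.
\end{Asump}

These are the two assumptions of~\cite{CLY}. As in the proof given there, the constants in 2) and 4) are understood to be uniform for $\w'$ in a bounded set. The stepsizes are deterministic, and the rules printed in~\cite{CLY} amount to
\begin{equation}
\rho_t,\gamma_t\in(0,1],\quad \rho_t\to0,\quad \frac{\gamma_t}{\rho_t}\to0,\quad \sum_t\rho_t=\sum_t\gamma_t=\infty,\quad \sum_t\gamma_t^2<\infty.\label{eq:steps}
\end{equation}

\subsection{Convergence Analysis}

Let $v_0=0$ and $v_t=(1-\rho_t)^2v_{t-1}+\rho_t^2$. This is the variance that remains when uncorrelated noise of unit variance is averaged as in~\eqref{eq:Fbar}. Our additional condition is
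\begin{equation}
\sum_t\gamma_tv_t<\infty.\label{eq:S}
\end{equation}
It follows from the omitted condition $\sum_t\rho_t^2<\infty$. Indeed, $(1+\rho_t)v_t\le v_{t-1}+2\rho_t^2$ telescopes to $\sum_t\rho_tv_t\le2\sum_t\rho_t^2$, and $\gamma_t\le\rho_t$ for large $t$.

\begin{Thm}[Convergence to Stationary Points]\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:fbar} and the rules~\eqref{eq:steps} hold. Suppose that $\sum_t\rho_t^2<\infty$ or, more generally, that~\eqref{eq:S} holds. Then, almost surely on the event that $\{\w_t\}$ is bounded, $\nabla F(\w_t)\to0$ and $F(\w_t)$ converges. In particular, all limit points of $\{\w_t\}$ are then stationary for Problem~\ref{pr:uncon}.
\end{Thm}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\begin{Thm}[Insufficiency of the Printed Rules]\label{thm:false}
Let $d=1$ and $B=1$, let one client hold the two samples $\pm1$, and let $f(\w;x)=\bar f(\w;\w',x)=\frac12(\w-x)^2$. Then Assumptions~\ref{as:f} and~\ref{as:fbar} hold, and there are stepsizes satisfying~\eqref{eq:steps} for which $\{\w_t\}$ is bounded and almost surely has a nonstationary limit point.
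\end{Thm}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

\begin{Rem}[Power-law Stepsizes]\label{rem:power}
Let $\rho_t=t^{-\beta}$ and $\gamma_t=t^{-\alpha}$ with $0<\beta<\alpha\le1$ and $\alpha>1/2$. For large $t$ we have $(1-\rho_t)\rho_{t-1}\le\rho_t$, so $v_t=O(\rho_t)$ by induction. Thus~\eqref{eq:S} holds whenever $\alpha+\beta>1$, whereas $\sum_t\rho_t^2<\infty$ requires $\beta>1/2$.
\end{Rem}

\section{Federated Learning for Constrained Optimization}

In this section, $F_0,\dots,F_M$ are formed from losses $f_0,\dots,f_M$ as in~\eqref{eq:F}.

\begin{Prob}[Constrained Problem]\label{pr:con}
Minimize $F_0(\w)$ subject to $F_m(\w)\le0$ for $m=1,\dots,M$.
\end{Prob}

\begin{Prob}[Penalized Problem]\label{pr:pen}
Given $c>0$, minimize $F_0(\w)+c\sum_{m=1}^Ms_m$ over $(\w,s)$ subject to $F_m(\w)\le s_m$ and $s_m\ge0$ for $m=1,\dots,M$.
\end{Prob}

\subsection{Algorithm Description}

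Algorithms 2 and 4 of~\cite{CLY} build $\bar F_{m,t}$ from an approximation $\bar f_m$ of $f_m$ as in~\eqref{eq:Fbar}. They obtain $(\bar\w_t,s_t)$ by solving Problem~\ref{pr:pen} with each $F_m$ replaced by $\bar F_{m,t}$, and then apply~\eqref{eq:update}.

\subsection{Convergence Analysis}

Theorems 2 and 4 of~\cite{CLY} make two claims: i) a limit point $(\w^\star,s^\star)$ of $\{(\w_t,s_t)\}$ with $s^\star=0$ gives a KKT point of Problem~\ref{pr:con}; ii) as $c\to\infty$, limit points of the runs accumulate only at KKT points with zero slack.

Both need more hypotheses. For i), add the constraint $f_1=\bar f_1=\w^2-4$ to the example of Theorem~\ref{thm:false}. It is never active, so the iterates are unchanged, $s_t=0$, and the nonstationary limit point is not a KKT point. For ii), take $f_0=\bar f_0=(\w-1)^2$ and $f_1=\bar f_1=\w^2$. For any admissible stepsizes, $(\w_t,s_t)\to((1+c)^{-1},(1+c)^{-2})$. This tends to $(0,0)$ as $c\to\infty$. But $F_0'(0)=-2$ and $F_1'(0)=0$, so $0$ is not a KKT point.

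\begin{Thm}[Convergence to KKT Points]\label{thm:con}
Let each pair $f_m,\bar f_m$ satisfy Assumptions~\ref{as:f} and~\ref{as:fbar}, with $\bar f_m(\w;\w,\mathbf x)=f_m(\w;\mathbf x)$ for $m\ge1$. Let~\eqref{eq:steps} hold, and let $\sum_t\rho_t^p<\infty$ for some integer $p\ge2$. Suppose that
\[
\text{(a) }\sum_t\gamma_t\sqrt{v_t}<\infty\qquad\text{or}\qquad\text{(b) }F_0,\dots,F_M\text{ are of class }C^{d+M}.
\]
Then, almost surely on the event that $\{\w_t\}$ is bounded, each limit point $(\w^\star,s^\star)$ of $\{(\w_t,s_t)\}$ is a KKT point of Problem~\ref{pr:pen}. Moreover:

i) If $s^\star=0$, then $\w^\star$ is a KKT point of Problem~\ref{pr:con}.

ii) Let $(\w_j^\star,s_j^\star)$ be such points for $c=c_j\to\infty$, and let $(\w_\infty^\star,s_\infty^\star)$ be a limit point of them. If the constraint qualification
\begin{equation}
0\notin\operatorname{conv}\{\nabla F_m(\w_\infty^\star):m\ge1,\ F_m(\w_\infty^\star)\ge0\}\label{eq:CQ}
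\end{equation}
holds, then $s_\infty^\star=0$ and $\w_\infty^\star$ is a KKT point of Problem~\ref{pr:con}.
\end{Thm}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\begin{Rem}[Scope of Theorem~\ref{thm:con}]
For the stepsizes of Remark~\ref{rem:power}, (a) holds when $\alpha+\beta/2>1$. Case (b) allows all of those stepsizes and covers the neural network examples of~\cite{CLY}. With $M=0$ it applies to Problem~\ref{pr:uncon} as well.
\end{Rem}

\section{Conclusions}

The convergence of mini-batch SSCA to stationary points follows from a variance computation, one telescoping inequality, and a bound on total variation. The printed stepsize rules of~\cite{CLY} are insufficient, and a condition weaker than the customary $\sum_t\rho_t^2<\infty$ repairs them. We leave two questions open: whether~\eqref{eq:S} can be dropped for monotone stepsizes, and whether Theorem~\ref{thm:con} holds without either (a) or (b).

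\section*{Appendix A: Proof of Theorem~\ref{thm:main}}

\emph{Step 1: The averaged noise.} Let $z_0=0$ and
\[
z_t=(1-\rho_t)z_{t-1}+\rho_t\xi_t,\qquad \xi_t\triangleq\sum_n\pi_{t,n}\nabla f(\w_t;\mathbf x_n)-\nabla F(\w_t).
\]
For a positive integer $k$, define $z_t^{(k)}$ in the same way from $\xi_t\mathbf 1\{\norm{\w_t}\le k\}$. These truncated terms are bounded by a constant $\sigma_k$ and have conditional mean zero by~\eqref{eq:pi}. Cross terms therefore vanish, and $\E\norm{z_t^{(k)}}^2\le\sigma_k^2v_t$ by induction. By~\eqref{eq:S}, the series $\sum_t\gamma_t\norm{z_t^{(k)}}^2$ has finite expectation. On a bounded path, $z=z^{(k)}$ for some $k$. Hence almost every bounded path satisfies
\begin{equation}
\sum_t\gamma_t\norm{z_t}^2<\infty.\label{eq:z}
\end{equation}
Fix such a path. The rest of the proof is deterministic.

\emph{Step 2: Descent.} Each $\bar F_t$ is a nonnegative combination of the functions $\bar f(\cdot;\w_j,\mathbf x_n)$, $j\le t$, with total weight in $[\rho_1,1]$. So the $\bar F_t$ share a strong convexity modulus $\mu>0$, and $g_t\triangleq\nabla\bar F_t(\w_t)$ is bounded. Since $\nabla\bar F_t(\bar\w_t)=0$,
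\begin{equation}
\ip{g_t}{\Delta_t}\le-\mu\norm{\Delta_t}^2.\label{eq:sc}
\end{equation}
In particular, $\Delta_t$ is bounded. On a closed ball containing all $\w_t$ and $\bar\w_t$, the maps $\nabla F$, $\nabla\bar F_t$, and $\nabla\bar F_t-\nabla F$ have a common Lipschitz constant $L>0$.

Define the drift $e_t\triangleq g_t-\nabla F(\w_t)-z_t$. By~\eqref{eq:Fbar} and Assumption~\ref{as:fbar}.1, the new noise $\xi_{t+1}$ cancels from $e_{t+1}$:
\[
e_{t+1}=(1-\rho_{t+1})\big(\nabla\bar F_t(\w_{t+1})-\nabla F(\w_{t+1})-z_t\big).
\]
Therefore
\begin{equation}
\norm{e_{t+1}}\le(1-\rho_{t+1})\big(\norm{e_t}+L\gamma_t\norm{\Delta_t}\big).\label{eq:e}
\end{equation}
Also, $\nabla F(\w_t)=g_t-e_t-z_t$ and~\eqref{eq:sc} give
\begin{equation}
F(\w_{t+1})-F(\w_t)\le-\mu\gamma_t\norm{\Delta_t}^2+\gamma_t\norm{\Delta_t}\big(\norm{e_t}+\norm{z_t}\big)+L\gamma_t^2\norm{\Delta_t}^2.\label{eq:desc}
\end{equation}
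Let $V_t\triangleq F(\w_t)+(1+\rho_t)\norm{e_t}^2$. Square~\eqref{eq:e}, use $(1+\rho)(1-\rho)^2\le1$, and add~\eqref{eq:desc}:
\[
\frac{V_{t+1}-V_t}{\gamma_t}\le-\big(\mu-(L+L^2)\gamma_t\big)\norm{\Delta_t}^2-\frac{\rho_t}{\gamma_t}\norm{e_t}^2+\norm{\Delta_t}\big((1+2L)\norm{e_t}+\norm{z_t}\big).
\]
The last term is at most $\frac\mu2\norm{\Delta_t}^2+\frac1\mu\big((1+2L)^2\norm{e_t}^2+\norm{z_t}^2\big)$. Since $\gamma_t\to0$ and $\rho_t/\gamma_t\to\infty$, for all large $t$,
\begin{equation}
V_{t+1}-V_t\le-\gamma_t\Big(\frac\mu4\norm{\Delta_t}^2+\norm{e_t}^2\Big)+\frac{\gamma_t}{\mu}\norm{z_t}^2.\label{eq:key}
\end{equation}
The sequence $V_t$ is bounded below. Summing~\eqref{eq:key} and using~\eqref{eq:z}, we obtain
\begin{equation}
\sum_t\gamma_tq_t^2<\infty,\qquad q_t\triangleq L\norm{\Delta_t}+\norm{e_t}+\norm{z_t}.\label{eq:q}
\end{equation}

\emph{Step 3: Bounded variation.} Let $R_t\triangleq\norm{\nabla F(\w_t)}$. Since $\nabla\bar F_t(\bar\w_t)=0$, we have $\norm{g_t}\le L\norm{\Delta_t}$. This and the Lipschitz continuity of $\nabla F$ give
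\begin{equation}
R_t\le q_t,\qquad |R_{t+1}-R_t|\le\gamma_tq_t.\label{eq:R}
\end{equation}
Hence
\[
|R_{t+1}^2-R_t^2|\le\gamma_tq_t(2R_t+\gamma_tq_t)\le3\gamma_tq_t^2.
\]
By~\eqref{eq:q}, $R_t^2$ converges. Its limit is zero, because $\sum_t\gamma_tR_t^2<\infty$ and $\sum_t\gamma_t=\infty$. Finally, $|F(\w_{t+1})-F(\w_t)|\le\gamma_t\norm{\Delta_t}(R_t+L\norm{\Delta_t})\le2\gamma_tq_t^2/L$, so $F(\w_t)$ converges as well.\hfill$\blacksquare$

\section*{Appendix B: Proof of Theorem~\ref{thm:false}}

The two assumptions are immediate, and $F(\w)=(\w^2+1)/2$. Let $X_t\in\{-1,1\}$ be the sample drawn at iteration $t$, and take $\rho_1=\gamma_1=1$. Then $\w_2=\bar\w_1=X_1$, and for $t\ge2$,
\[
\bar\w_t=(1-\rho_t)\bar\w_{t-1}+\rho_tX_t,\qquad \w_{t+1}=(1-\gamma_t)\w_t+\gamma_t\bar\w_t.
\]
Both sequences thus remain in $[-1,1]$.

Divide the iterations $t\ge2$ into stages $k=2,3,\dots$. Stage $k$ has $2^{k^5}$ blocks, and each block has $k^3$ cycles. A cycle consists of $k^2$ \emph{large} iterations with $\rho_t=1/k$, followed by $n_k$ \emph{small} iterations with $\rho_t=1/(kn_k)$. Throughout the stage, $\gamma_t=1/(k^2n_k)$. Choose the integer $n_k$ so large that
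\[
\sum_{t\text{ in stage }k}\gamma_t^2=\frac{2^{k^5}k^3(k^2+n_k)}{k^4n_k^2}\le2^{-k}.
\]
In stage $k$ we have $\rho_t\le1/k$ and $\gamma_t/\rho_t\le1/k$, and the $\gamma_t$ of the small iterations in one block sum to $k$. So~\eqref{eq:steps} holds.

Call a block \emph{good} if $X_t=1$ in all its $k^5$ large iterations. These events are independent, and their probabilities sum to $1$ in each stage. By the second Borel--Cantelli lemma, almost surely infinitely many blocks are good.

In a good block, each large iteration multiplies $1-\bar\w_t$ by $1-1/k$. Each run of large iterations therefore ends with $1-\bar\w_t\le2e^{-k}$, and the following $n_k$ small iterations add at most $2/k$ in total. Thus $1-\bar\w_t\le2e^{-k}+2/k$ from the end of the first run to the end of the block. Over that period the $\gamma_t$ sum to at least $k$. At the last iteration $t$ of the block, it follows that
\[
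0\le1-\w_{t+1}\le4e^{-k}+2/k.
\]
So $1$ is almost surely a limit point, while $F'(1)=1$.\hfill$\blacksquare$

\section*{Appendix C: Proof of Theorem~\ref{thm:con}}

Sums over $m$ run from $1$ to $M$, and $[a]_+\triangleq\max\{a,0\}$. Define $P\triangleq F_0+c\sum_m[F_m]_+$, and define $\bar P_t$ likewise from the $\bar F_{m,t}$. For $\lambda\in[0,c]^M$, let
\[
r(\w,\lambda)\triangleq\Big\lVert\nabla F_0(\w)+\sum_m\lambda_m\nabla F_m(\w)\Big\rVert+\sum_m\big(c[F_m(\w)]_+-\lambda_mF_m(\w)\big),
\]
and let $R(\w)\triangleq\min_\lambda r(\w,\lambda)$. Each term of $r$ is nonnegative, and $R$ is Lipschitz on compact sets. The KKT conditions of Problem~\ref{pr:pen} say exactly that $s_m=[F_m(\w)]_+$ for all $m$ and $r(\w,\lambda)=0$ for some $\lambda\in[0,c]^M$.

The subproblem at iteration $t$ is convex and strictly feasible. Hence $s_{m,t}=[\bar F_{m,t}(\bar\w_t)]_+$, the point $\bar\w_t$ minimizes $\bar P_t$, and the analogue of $r$ formed from the $\bar F_{m,t}$ vanishes at $(\bar\w_t,\lambda_t)$ for some $\lambda_t\in[0,c]^M$.

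\emph{Step 1: The averaged noise.} Define $z_{m,t}$ and $e_{m,t}$ for $m=0,\dots,M$ as in Appendix A. For $m\ge1$, define $y_{m,t}$ like $z_{m,t}$, with function values in place of gradients, and put $b_{m,t}\triangleq\bar F_{m,t}(\w_t)-F_m(\w_t)-y_{m,t}$. Stack these over $m$ into vectors $z_t,e_t,y_t,b_t$. We shall use the implication
\begin{equation}
0\le a_t\le(1-\rho_t)a_{t-1}+o(\rho_t)\quad\Longrightarrow\quad a_t\to0.\label{eq:fact}
\end{equation}
It holds because $\sum_t\rho_t=\infty$ and, for each $\delta>0$, eventually $a_t-\delta\le(1-\rho_t)(a_{t-1}-\delta)$. In particular, $v_t\to0$.

Let $u_t$ be a coordinate of $z_t$ or $y_t$, with the noise truncated as in Appendix A. Taylor's formula gives constants $C_1,C_2$ such that
\[
\E[u_t^{2p}\mid\mathcal H_{t-1}]\le(1-\rho_t)u_{t-1}^{2p}+C_1\rho_t^2u_{t-1}^{2p-2}+C_1\rho_t^{2p}\le u_{t-1}^{2p}+C_2\rho_t^p.
\]
For the second inequality, distinguish whether $u_{t-1}^2\ge C_1\rho_t$. Thus $u_t^{2p}+C_2\sum_{j>t}\rho_j^p$ is a nonnegative supermartingale and converges almost surely. Its limit is zero, since $\E u_t^2=O(v_t)$.

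So $z_t\to0$ and $y_t\to0$ on almost every bounded path. In case (a), the bounds $\E u_t^2=O(v_t)$ and $\E|u_t|=O(\sqrt{v_t})$ also give, on almost every bounded path,
\begin{equation}
\sum_t\gamma_t\big(\norm{z_t}^2+\norm{y_t}\big)<\infty.\label{eq:zy}
\end{equation}
Fix such a path. Below, $C$ denotes positive constants that may depend on the path but not on $t$.

\emph{Step 2: One-step estimates.} The point $\bar\w_t$ minimizes $\bar F_{0,t}+\sum_m\lambda_{m,t}\bar F_{m,t}$, which is $\mu$-strongly convex and has a bounded gradient at $\w_t$. So $\Delta_t$ is bounded, and we work on a closed ball as before. The quantity
\[
\varepsilon_t\triangleq\norm{\Delta_t}\big(\norm{e_t}+\norm{z_t}+\gamma_t\norm{\Delta_t}\big)+\norm{b_t}+\norm{y_t}
\]
is bounded too. Since $\bar f_m$ matches the value of $f_m$, we have $b_{m,t+1}=(1-\rho_{t+1})\big((\bar F_{m,t}-F_m)(\w_{t+1})-y_{m,t}\big)$. The gradient of $\bar F_{m,t}-F_m$ at $\w_t$ is $e_{m,t}+z_{m,t}$. Together with~\eqref{eq:e}, this yields
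\begin{equation}
\norm{e_{t+1}}\le(1-\rho_{t+1})\big(\norm{e_t}+C\gamma_t\norm{\Delta_t}\big),\qquad
\norm{b_{t+1}}\le(1-\rho_{t+1})\big(\norm{b_t}+C\gamma_t\varepsilon_t\big).\label{eq:eb}
\end{equation}
Applying~\eqref{eq:fact} to $\norm{e_t}+C\gamma_t$ and $\norm{b_t}+C\gamma_t$ shows that $e_t$, $b_t$, and $\varepsilon_t$ tend to zero.

Consider the convex function
\[
\ell_t(h)\triangleq F_0(\w_t)+\ip{\nabla F_0(\w_t)}{h}+c\sum_m\big[F_m(\w_t)+\ip{\nabla F_m(\w_t)}{h}\big]_+,
\]
and its analogue $\bar\ell_t$ formed from the $\bar F_{m,t}$. Strong convexity gives
\[
\bar\ell_t(\Delta_t)+\tfrac\mu2\norm{\Delta_t}^2\le\bar P_t(\bar\w_t)\le\bar P_t(\w_t)=\bar\ell_t(0).
\]
Replacing the approximate values and gradients by the true ones, we get
\begin{equation}
\ell_t(\Delta_t)-\ell_t(0)\le-\tfrac\mu2\norm{\Delta_t}^2+C\varepsilon_t.\label{eq:ell}
\end{equation}
Now $P(\w_t)=\ell_t(0)$ and $P(\w_{t+1})\le\ell_t(\gamma_t\Delta_t)+C\gamma_t^2\norm{\Delta_t}^2$. By the convexity of $\ell_t$,
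\begin{equation}
P(\w_{t+1})-P(\w_t)\le\gamma_t\big(-\tfrac\mu2\norm{\Delta_t}^2+C\varepsilon_t\big).\label{eq:P}
\end{equation}
Finally, let $R_t\triangleq R(\w_t)$. Compare $r(\w_t,\lambda_t)$ with its vanishing analogue at $(\bar\w_t,\lambda_t)$, and use the Lipschitz continuity of $R$. This shows that~\eqref{eq:R} holds with
\[
q_t\triangleq C\big(\norm{\Delta_t}+\norm{e_t}+\norm{z_t}+\norm{b_t}+\norm{y_t}\big).
\]

\emph{Step 3: $R_t\to0$.} In case (a), let $V_t\triangleq P(\w_t)+(1+\rho_t)(\norm{e_t}^2+\norm{b_t})$. By~\eqref{eq:eb} and~\eqref{eq:P}, for large $t$,
\begin{align*}
V_{t+1}-V_t&\le-\tfrac\mu2\gamma_t\norm{\Delta_t}^2-\rho_t\big(\norm{e_t}^2+\norm{b_t}\big)+C\gamma_t\varepsilon_t\\
&\le-\gamma_t\big(\tfrac\mu4\norm{\Delta_t}^2+\norm{e_t}^2+\norm{b_t}\big)+C\gamma_t\big(\norm{z_t}^2+\norm{y_t}\big).
\end{align*}
Sum this and use~\eqref{eq:zy}. Since $b_t$ and $y_t$ are bounded, $\sum_t\gamma_tq_t^2<\infty$. Step 3 of Appendix A now gives $R_t\to0$.

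In case (b), we use a standard argument from stochastic approximation; see, e.g.,~\cite{DR}. Sard's theorem~\cite{Sard} states that the critical values of a $C^n$ function $\mathbb R^n\to\mathbb R$ form a null set. Suppose $r(\w,\lambda)=0$, and let $J$ and $J'$ be the sets of $m\ge1$ with $F_m(\w)=0$ and $F_m(\w)>0$, respectively. Then $(\w,(\lambda_m)_{m\in J})$ is a critical point of
\[
F_0+c\sum_{m\in J'}F_m+\sum_{m\in J}\lambda_mF_m,
\]
viewed as a function on $\mathbb R^{d+|J|}$, and its value there is $P(\w)$. There are finitely many pairs $J,J'$, so $Z\triangleq\{P(\w):R(\w)=0\}$ is a null set. (See~\cite{BDD} for sharper results of this kind.)

By~\eqref{eq:P} and $R_t\le C\norm{\Delta_t}+o(1)$, there is $\kappa>0$ with
\begin{equation}
P(\w_{t+1})-P(\w_t)\le-\gamma_t\big(\kappa R_t^2-o(1)\big).\label{eq:PR}
\end{equation}
Let $a\notin Z$. By compactness, there is $\delta>0$ such that $R\ge\delta$ at all points of the ball where $|P-a|\le\delta$. The increments of $P(\w_t)$ tend to zero. So, by~\eqref{eq:PR}, $P(\w_t)\le a$ implies $P(\w_{t+1})\le a$ for all large $t$. Such $a$ are dense, and therefore $P(\w_t)$ converges.

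Now fix any $\delta>0$ and a constant $C$ with $|R_{t+1}-R_t|\le C\gamma_t$. Suppose that $R_t\ge2\delta$, and let $t'$ be the first index with $\sum_{j=t}^{t'}\gamma_j\ge\delta/C$. Then $R_j\ge\delta$ for $t\le j\le t'$. If $t$ is large, \eqref{eq:PR} gives $P(\w_{t'+1})-P(\w_t)\le-\kappa\delta^3/(2C)$. Since $P(\w_t)$ converges, this happens for only finitely many $t$. Thus $R_t\to0$.

\emph{Step 4: The KKT conditions.} For $\lambda\in[0,c]^M$, the inequality $c[a]_+\ge\lambda_ma$ gives $\ell_t(\Delta_t)-\ell_t(0)\ge-Cr(\w_t,\lambda)$. With~\eqref{eq:ell}, we obtain $\norm{\Delta_t}^2\le C(R_t+\varepsilon_t)\to0$. Hence $s_{m,t}-[F_m(\w_t)]_+\to0$. Each limit point therefore has $R(\w^\star)=0$ and $s_m^\star=[F_m(\w^\star)]_+$, so it is a KKT point of Problem~\ref{pr:pen}. When $s^\star=0$, these conditions imply the KKT conditions of Problem~\ref{pr:con}, which proves i).

For ii), pass to a subsequence converging to $(\w_\infty^\star,s_\infty^\star)$, and let $\lambda^{(j)}$ be the corresponding multipliers. Note that $\lambda_m^{(j)}>0$ implies $F_m(\w_j^\star)\ge0$. If the multipliers were unbounded, we could divide $\nabla F_0(\w_j^\star)+\sum_m\lambda_m^{(j)}\nabla F_m(\w_j^\star)=0$ by $\sum_m\lambda_m^{(j)}$ and take a subsequential limit, violating~\eqref{eq:CQ}. So they are bounded. For large $j$ we then have $\lambda_m^{(j)}<c_j$ for all $m$, which forces $s_j^\star=0$. Thus $s_\infty^\star=0$, and the KKT conditions of Problem~\ref{pr:con} pass to the limit along a subsequence on which $\lambda^{(j)}$ converges.\hfill$\blacksquare$

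\end{document}
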